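# Variance Improvement in Linear Dirichlet Random Effects Models: A Finite-Sample Theorem for Gaussian Covariates and Arbitrary Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing normal random effects by Dirichlet process random effects is often seen to shorten the credible intervals of the fixed effects. We prove a finite-sample form of this observation with no assumption on the distribution of the errors. We use the conjugate linear model, with fixed hyperparameters and a flat prior on the fixed effects. The covariate of interest is Gaussian and independent of the errors, and expectations are over this covariate alone.

For every error vector and every matrix of $q$ further covariates, the expected ratio of the Dirichlet to the normal posterior variance is at most $1+C\delta$, provided $\delta=n\log^4n/(n-q)^2$ is small. The bound drops by half the mean squared standardized distance between the two estimates. The mean squared error of the Dirichlet estimate is at most $1+C\delta$ times that of least squares, up to an additive term of order $(n-q)^{-2}$. With proportionally many Gaussian covariates, the expected ratio is asymptotically below one by an explicit amount whenever the empirical distribution of the errors converges, with its second moment, to a nondegenerate nonnormal law.

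# 1 Introduction

A linear mixed model with one random effect for each observation can be written

$$Y=W\alpha+x\beta+\psi+\varepsilon, \tag{1}$$

where $\beta$ is the fixed effect of interest and the $n\times q$ matrix $W$ holds the other covariates. The classical model takes the $\psi_i$ to be independent normal variables. The Dirichlet model draws them from a distribution with a Dirichlet process prior (Ferguson 1973).

Gill and Casella (2009) and Kyung, Gill and Casella (2010) found that the second choice gave shorter intervals for the fixed effects. Kyung, Gill and Casella (2009), hereafter KGC, sought to explain this by an inequality that holds at a fixed sample size, however the errors were generated. This paper proves such an inequality.

## 1.1 Background

KGC condition on the partition of the sample into subclusters and compare two quadratic forms in the data. They show that the Dirichlet form is the smaller one on vectors that are constant within subclusters, and the larger one on within-subcluster contrasts. They conclude that the improvement holds for almost all data. That last step fails, because a strict inequality between quadratic forms persists on an open cone. Section 2.2 shows that integrating over the partition does not restore an almost-everywhere inequality.

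The related results that we know are asymptotic. Chernoff and Savage (1958) proved that normal scores procedures are never less efficient, in the limit, than their normal theory counterparts. Stone (1975) and Bickel (1982) constructed estimators that adapt to an unknown error density.

The closest Bayesian result is that of Chae, Kim and Kleijn (2019). They prove an efficient Bernstein–von Mises theorem for symmetrized Dirichlet mixtures, with smooth symmetric errors and a fixed number of covariates. Franssen, Nguyen and van der Vaart (2024) treat other semiparametric mixtures. With proportionally many covariates and a known error law, Bean *et al.* (2013) and Barbier *et al.* (2019) find optimal procedures. None of these results gives a comparison that is uniform over error vectors.

## 1.2 Overview

Let $\hat\beta_D,V_D$ and $\hat\beta_N,V_N$ be the posterior means and variances of $\beta$ in the two conjugate models, with flat priors on the fixed effects. Fix $W$ and the vector of true errors, both arbitrary, and average over a Gaussian covariate $x$. When $q\le n/2$ and $n$ is large, Theorem 2 gives

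$$E\,\frac{V_D}{V_N}\ \le\ 1-\frac12\,E\,\frac{(\hat\beta_D-\hat\beta_N)^2}{V_N}+\frac{C\log^4n}{n},$$

where $C$ depends only on the hyperparameters. The errors may be discrete, dependent or dominated by outliers.

The proof uses two properties of the prior predictive density. It satisfies a scaling identity, and it is nearly superharmonic. The use of superharmonic marginals together with Gaussian integration by parts goes back to Stein (1981). Here we integrate by parts in the covariate rather than in the response.

Section 2 sets up the models. Sections 3.1 and 3.2 turn a bound on the Laplacian into a variance inequality, and Section 3.3 proves that bound for the Dirichlet process. Section 3.4 estimates the size of the improvement when there are many Gaussian covariates. Section 4 is a discussion.

# 2 Dirichlet Random Effects Models

## 2.1 The Linear Model

A partition of the sample into $K$ subclusters of sizes $n_1,\dots,n_K$ is recorded by its $n\times K$ incidence matrix $A$. A Dirichlet process with precision $m$ gives the partition probability

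$$p(A)=\frac{\Gamma(m)}{\Gamma(m+n)}\,m^K\prod_j\Gamma(n_j).$$

We take $W$ of rank $q\ge0$ and use model (18) of KGC, with a flat prior on $(\alpha,\beta)$ in place of their normal prior:

$$Y\sim N_n(W\alpha+x\beta+A\eta,\ \sigma^2I),\qquad \eta\sim N_K(0,c\sigma^2I),\qquad \sigma^2\sim IG(a,b). \tag{2}$$

The constants $a,b,c,m$ are positive and fixed. The normal random effects model has $A=I$. We write $t=\sigma^2$, $\pi(t)$ for its prior density, and $\phi_t$ for the $N(0,tI)$ density in any dimension.

Put $N=n-q$, $k=N+2a$ and $\nu=k-1$. Let the columns of the $n\times N$ matrix $H$ be an orthonormal basis for the orthogonal complement of the columns of $W$. Let $M_0$ be the prior predictive density of $A\eta+\varepsilon$, and $M$ that of $H'(A\eta+\varepsilon)$. Then

$$M(u)\propto\sum_A p(A)\,|B_A|^{-1/2}\big(2b+u'B_A^{-1}u\big)^{-k/2},\qquad B_A=I+cH'AA'H. \tag{3}$$

The posterior density of $\beta$ is proportional to $M(H'(y-x\beta))$. It is a finite mixture of Student densities with $\nu$ degrees of freedom. In the normal model $\hat\beta_N$ is the least squares estimate, and

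$$V_N=\frac{\mathrm{RSS}+2b(1+c)}{(\nu-2)\|H'x\|^2}, \tag{4}$$

where RSS is the residual sum of squares.

## 2.2 The Form of the Comparison

The ratio $V_D/V_N$ can be very large on an open set of data. Take $q=0$, $x=\mathbf 1$ and $y=0$. Then

$$h_A=\mathbf 1'B_A^{-1}\mathbf 1=\sum_j\frac{n_j}{1+cn_j}$$

lies between $1/(1+c)$ and $K/c$. The posterior weight of $A$ is proportional to $p(A)(|B_A|h_A)^{-1/2}$.

Comparison with the one-block partition shows that this posterior weight is at most $Cn^{m+1/2}p(A)$. The prior mean of $2^K$ is $O(n^m)$, so $E(K\mid y)=O(\log n)$. Given $A$, the variance of $\beta$ is $2b/\{(\nu-2)h_A\}$. Hence

$$\frac{V_D}{V_N}\ge\frac{cn}{(1+c)E(K\mid y)}\ge\frac{n}{C\log n}.$$

By continuity, half of this lower bound holds in a neighborhood of $(x,y)$.

We therefore average over $x$. The data are

$$y=W\alpha_0+x\beta_0+e,\qquad x\sim N_n(\bar x,\tau^2I), \tag{5}$$

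where $\bar x$ is in the column space of $W$, and $W$ and $e$ are fixed and arbitrary. The vector $e$ contains both the true random effects and the noise. Random $(W,e)$ are covered by conditioning. A distributional assumption on the covariate alone is also the basis of the model-X approach of Candès *et al.* (2018).

# 3 Comparing Posterior Variances

## 3.1 Posterior Identities

Put $z=H'x/\tau\sim N_N(0,I)$, $e_0=H'e$ and $\theta=\tau(\beta-\beta_0)$. The posterior density of $\theta$ is proportional to $M(u)$, where $u=e_0-z\theta$.

Angle brackets, Var and Cov refer to the joint posterior of $(\theta,t)$. The symbol $E$ without conditioning refers to $z$. Define

$$\hat\theta=\langle\theta\rangle,\qquad V=\operatorname{Var}\theta,\qquad g=(\nabla\log M)(u),\qquad G=\langle\theta g\rangle .$$

The least squares estimate and residual are $\bar\theta=z'e_0/\|z\|^2$ and $r=e_0-z\bar\theta$. Derivatives of posterior quantities are taken in $z$, and $\Delta M$ is the Laplacian of $M$.

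**Lemma 1** *If $N\ge5$ and $z\ne0$, then*

$$z'G=1,\qquad \operatorname{div}G=\|G\|^2-\langle\theta^2\Delta M(u)/M(u)\rangle, \tag{6}$$

$$(\nu-1)\hat\theta+\bar\theta=-r'G+2b\langle\theta/t\rangle, \tag{7}$$

$$e_0'\nabla\hat\theta=(\nu-2)V-\hat\theta^2-2b\operatorname{Cov}(\theta,\theta/t). \tag{8}$$

**Proof:** The derivatives of $M$ of order $j$ are $O\{(1+\|u\|)^{-k-j}\}$, which justifies the differentiations and integrations by parts below.

Since $\partial_\theta M(u)=-(z'g)M(u)$, we have $\langle h(\theta)z'g\rangle=\langle h'(\theta)\rangle$ for polynomials $h$ of degree at most three. Taking $h=\theta$ gives $z'G=1$. Differentiating

$$G=\frac{\int\theta\,\nabla M(e_0-z\theta)\,d\theta}{\int M(e_0-z\theta)\,d\theta}$$

gives the rest of (6).

Next, $E(t^{-1}\mid u,A)=k/(2b+u'B_A^{-1}u)$. So (3) yields the scaling identity

$$u'g=-k+2bE(t^{-1}\mid u).$$

Because $e_0=u+z\theta$, it follows that for $h$ of degree at most two,

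$$\langle h\,e_0'g\rangle=-\nu\langle h\rangle+\langle\theta h'\rangle+2b\langle h/t\rangle .$$

Take $h=\theta$ and use $r'G=e_0'G-\bar\theta$ to get (7). Finally, $\nabla\hat\theta=-\langle\theta(\theta-\hat\theta)g\rangle$, so the choice $h=\theta(\theta-\hat\theta)$ gives (8). $\square$

## 3.2 A Laplacian Theorem

We standardize by $S=\|r\|^2+2b$, and put

$$v=\frac{\nu^2V}{S},\qquad T=\frac{\nu\hat\theta}{\sqrt S},\qquad T_0=\frac{\nu\bar\theta}{\sqrt S},\qquad \rho=\frac{2b}{S}.$$

**Theorem 1** *Let $M$ be a finite mixture of the form (3), with arbitrary weights and arbitrary positive definite matrices $B_A$. Suppose that for some $L\ge0$,*

$$\frac{\Delta M(u)}{M(u)}+2b\,E(t^{-2}\mid u)\le\frac{L}{\|u\|^2+2b}\qquad\text{for all }u. \tag{9}$$

*Put $\delta=L/\nu^2+1/\nu$. There are $C,\delta_0>0$, depending only on $a$, such that if $\delta\le\delta_0$, then for every $e_0$,*

$$E\big[v+\tfrac12(T-T_0)^2\big]\le1+C\delta, \tag{10}$$

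$$\nu^2E\hat\theta^2\le(1+C\delta)\,ES, \tag{11}$$

$$\big|Ev-1-E[(T-T_0)T_0]\big|\le C\big(\delta+\sqrt{E\rho}\big). \tag{12}$$

*Moreover, $ET_0^2\le1+C\delta$ and $E[\rho(v+T^2+T_0^2)]\le C\,E\rho$.*

**Proof:** Let $w$ be one of the four weights $1$, $S$, $\rho$ and $1/(2-\rho)$. Each is a function of $S$ for which $\lambda=Sw'(S)/w(S)$ lies in $[-1,1]$. Write $E_w[\cdot]=E[w\,\cdot]/Ew$. Since $\nabla S=-2\bar\theta r$,

$$\nabla\log w=-2\lambda\bar\theta r/S,\qquad \|\nabla\log w\|\le2|T_0|/\nu .$$

Let $\Psi$ be a vector field that is continuously differentiable away from the origin and homogeneous of degree $-1$ in $z$. Gaussian integration by parts gives

$$E_w[z'\Psi]=E_w[\operatorname{div}\Psi+\Psi'\nabla\log w]. \tag{13}$$

There is no boundary term at the origin because $N>2$. Also, $w$ depends only on the direction of $z$, and $E\|z\|^{-2}=1/(N-2)$. So for continuous $f$ homogeneous of degree $-2$,

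$$E_w[\|z\|^2f]=(N-2)E_wf. \tag{14}$$

Define

$$Q=\|G\|^2+2b\langle\theta/t\rangle^2,\qquad U=2b\operatorname{Var}(\theta/t),\qquad \Xi=1+E_w[v+T^2+T_0^2+Q].$$

The number $\Xi$ is finite by homogeneity.

*The posterior mean.* Apply (13) to $\Psi=G$. By (6), (9) and $\|u\|^2+2b\ge S$,

$$E_w[Q+U]\le1+\frac{L}{\nu^2}E_w[v+T^2]+\frac2\nu E_w\big[\|G\|\,|T_0|\big]\le1+C\delta\Xi. \tag{15}$$

The Cauchy–Schwarz inequality applied to (7) gives $\{T+(T_0-T)/\nu\}^2\le Q$. Hence $T^2\le Q+(3T^2+T_0^2)/\nu$, and

$$E_w[T^2+U]\le1+C\delta\Xi. \tag{16}$$

*The posterior variance.* Let $\varphi$ be $\hat\theta$ or $\bar\theta$, and put $\Phi=\nu\varphi/\sqrt S$. Apply (13) to $\Psi=\nu\varphi e_0/S$. Using $z'e_0=\|z\|^2\bar\theta$, $e_0'r=\|r\|^2$ and (14), we get

$$\frac{N-2}{\nu}E_w[\Phi T_0]=E_w\Big[\frac\nu S\,e_0'\nabla\varphi+\frac{2(1-\lambda)(1-\rho)}{\nu}\,\Phi T_0\Big].$$

For $\varphi=\bar\theta$ we have $e_0'\nabla\bar\theta=\|r\|^2/\|z\|^2-\bar\theta^2$. Another use of (14) gives

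$$E_wT_0^2=E_w[1-\rho]+O(\Xi/\nu). \tag{17}$$

For $\varphi=\hat\theta$, identity (8) gives

$$E_wv=E_w[TT_0+\omega]+O(\Xi/\nu),\qquad \omega=\nu\rho\operatorname{Cov}(\theta,\theta/t). \tag{18}$$

By Cauchy–Schwarz, $\omega^2\le\rho vU$.

*Combining the bounds.* We have $2\omega\le\rho v+U$ and $2TT_0=T^2+T_0^2-(T-T_0)^2$. Thus (16)–(18) imply

$$E_w\big[(2-\rho)v+(T-T_0)^2\big]\le E_w[2-\rho]+C\delta\Xi. \tag{19}$$

Since $0<\rho\le1$, inequalities (15)–(17) and (19) give $\Xi\le6+C\delta\Xi$. So $\Xi\le12$ if $\delta_0$ is small enough.

Now (10) follows from (19) with $w=1/(2-\rho)\in[1/2,1]$, and (11) follows from (16) with $w=S$. The bound $\Xi\le12$ for $w=\rho$ is the last assertion of the theorem. It implies

$$E|\omega|\le(E[\rho v]\,EU)^{1/2}\le C\sqrt{E\rho}.$$

So (17) and (18) with $w=1$ give (12) and the bound on $ET_0^2$. $\square$

## 3.3 Variance Comparison

It remains to verify (9). The only subclusters that contribute positively to the Laplacian are those whose effects lie near zero. Put $\zeta_j=\eta_j/\sqrt t$, and let $K_0$ be the number of subclusters with $\zeta_j^2\le2c$.

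We bound $K_0$ for every data vector. The moment matching in the proof is the device of Ghosal and van der Vaart (2001).

**Lemma 2** *In model (2) with no fixed effects, $E(K_0^2\mid Y=u)\le C\log^4n$ for all $n\ge2$ and $u\in\mathbb R^n$, where $C$ depends only on $c$ and $m$.*

**Proof:** We may take $n$ large. Condition on $t$ and put $s_i=u_i/\sqrt t$. The model becomes

$$s_i\sim N(\xi_i,1),\qquad \xi_i\sim P,\qquad P\sim DP(m,N(0,c)).$$

Let $\ell=\sqrt{2c}$, $I=[-\ell,\ell]$ and $\mathcal S=\{i:\xi_i\in I\}$. Then $K_0$ is the number of distinct $\xi_i$ with $i\in\mathcal S$.

By the Pólya urn formula (Blackwell and MacQueen 1973), when $|s_i|\ge\ell$ the posterior probability that $i\in\mathcal S$ is at most

$$\frac{(m+n)\,\phi_1(|s_i|-\ell)}{m\,\phi_{1+c}(s_i)}.$$

For a suitable $C_1$, this is below $n^{-4}$ whenever $|s_i|>C_1\sqrt{\log n}$. Outside an event of posterior probability $n^{-3}$, we therefore have $|s_i|\le C_1\sqrt{\log n}$ for all $i\in\mathcal S$. Condition on such a set $\mathcal S$.

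The normalized restriction of $P$ to $I$ is a Dirichlet process of some precision $m'>0$. It is independent of $P(I)$ and of the restriction to the complement. We now call this normalized restriction $P$. Its likelihood is

$$\mathcal L(P)=\prod_{i\in\mathcal S}h_P(s_i),\qquad h_P(s)=\int e^{s\xi-\xi^2/2}P(d\xi).$$

We claim that the prior mean of $\mathcal L$ is at least $e^{-C\log^2n}\sup\mathcal L$.

For $|s|\le C_1\sqrt{\log n}$ and complex $|\xi|\le2\ell$, the kernel $e^{s\xi-\xi^2/2}$ has modulus between $n^{-1/2}$ and $n^{1/2}$. By Cauchy's estimate, its Taylor polynomial in $\xi$ of degree $d=\lceil2\log_2n\rceil$ has error at most $n^{-3/2}$ on $I$. Given any distribution $P^*$ on $I$, Carathéodory's theorem provides $P'$ with at most $d+1$ atoms and the same first $d$ moments. Then $h_{P'}\ge(1-2/n)h_{P^*}$ at these $s$.

Divide $I$ into $n^2$ equal cells. Within a cell the kernel varies by a factor of at most $e^{1/n}$. Let $w_1,\dots,w_j$, with $j\le d+1$, be the nonzero cell masses of $P'$. Suppose the corresponding masses $x_i$ of $P$ satisfy

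$$0\le x_i-(1-1/n)w_i\le\frac1{2nj},\qquad i=1,\dots,j.$$

Then $\mathcal L(P)\ge\mathcal L(P^*)/C$.

The vector $(x_1,\dots,x_j,1-\sum x_i)$ has a Dirichlet distribution. Its first $j$ parameters $\alpha_i$ lie in $[1/(Cn^2),1]$, and the last lies in $[m'/2,m']$. On the box above, $1-\sum x_i\ge1/(2n)$. Since $\Gamma(\alpha_i)\le1/\alpha_i$, the density there is at least $C^{-1}(2n)^{-m'}\prod\alpha_i$. The box has volume $(2nj)^{-j}$, and the claim follows.

Thus the posterior density of $P$ with respect to its prior is at most $e^{C\log^2n}$. Use the stick-breaking representation of Sethuraman (1994), with weights $p_j$. Given the weights, the atoms and the data, an observation in $\mathcal S$ belongs to atom $j$ with probability at most $np_j$. The prior mean of $\sum_{j>l}p_j$ is $\{m'/(m'+1)\}^l$. Hence

$$\Pr(K_0>l\mid u,t,\mathcal S)\le e^{C\log^2n}\,n^2\Big(\frac{m'}{m'+1}\Big)^{l}.$$

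This is below $n^{-3}$ for $l=\lceil C'\log^2n\rceil$. Since $K_0\le n$, the lemma follows. $\square$

**Lemma 3** *For every $W$ and $n\ge2$, the Dirichlet model satisfies (9) with $L=Cn\log^4n$, where $C$ depends only on $a,c,m$.*

**Proof:** First take $q=0$, so that

$$M_0(u)=\sum_Ap(A)\iint\phi_t(u-A\eta)\,\phi_{ct}(\eta)\,\pi(t)\,d\eta\,dt .$$

Use the heat equation $\Delta\phi_t=2\partial_t\phi_t$ and integrate by parts in $t$. The boundary terms vanish, and

$$\frac{\Delta M_0(u)}{M_0(u)}+2bE(t^{-2}\mid u)=E\Big[\frac1t\Big\{2a+2+\sum_{j=1}^K\Big(1-\frac{\zeta_j^2}{c}\Big)\Big\}\Bigm|u\Big]. \tag{20}$$

Let $K_1=K_0+2a+2$ and $\zeta_*=\max_j|\zeta_j|$. The expression in braces is at most $K_1-\zeta_*^2/(2c)$.

Put $\chi=(2b+\|u-A\eta\|^2+\|\eta\|^2/c)/t$. Given $(u,A,\eta)$, this is chi-squared with $n+K+2a$ degrees of freedom, so $E(\chi^2\mid u)\le Cn^2$. Also,

$$\frac{\|u\|^2+2b}{t}\le2\chi+2n\zeta_*^2 .$$

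Multiplying (20) by $\|u\|^2+2b$, we obtain at most

$$E\Big[(2\chi+2n\zeta_*^2)\Big(K_1-\frac{\zeta_*^2}{2c}\Big)_+\Bigm|u\Big]\le E[2\chi K_1+cnK_1^2\mid u]\le Cn\log^4n,$$

by Lemma 2.

For general $W$, let $H_1$ be an orthonormal basis of its column space. Then $M(u)=\int M_0(Hu+H_1\gamma)\,d\gamma$. Multiply the inequality for $M_0$ by $M_0$ and integrate over $\gamma$. The second derivatives in $\gamma$ integrate to zero, and $\|Hu+H_1\gamma\|\ge\|u\|$. This gives (9) with the same $L$. $\square$

We can now state the main result.

**Theorem 2** *There are $C,\delta_0>0$, depending only on $a,c,m$, with the following property. Let $n\ge2$ and suppose that*

$$\delta=\frac{n\log^4n}{(n-q)^2}\le\delta_0 .$$

*Let the data satisfy (5), and put $D=E[(\hat\beta_D-\hat\beta_N)^2/V_N]$. Then, for every $W$ of rank $q$ and every $e\in\mathbb R^n$,*

$$E\,\frac{V_D}{V_N}\le1-\frac D2+C\delta, \tag{21}$$

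$$E(\hat\beta_D-\beta_0)^2\le(1+C\delta)\Big\{E(\hat\beta_N-\beta_0)^2+\frac{2b}{\tau^2\nu^2}\Big\}. \tag{22}$$

*If $H'e\ne0$, then also*

$$E\,\frac{V_D}{V_N}\ge1-\sqrt D-C\delta-\frac{C\sqrt b}{\|H'e\|}. \tag{23}$$

**Proof:** By Lemma 3, Theorem 1 applies, and its error term is at most a constant multiple of the present $\delta$. Let $\gamma_N=(\nu-2)(N-2)/\nu^2$, so that $1-C\delta\le\gamma_N\le1$. By (4) and (14),

$$E\,\frac{V_D}{V_N}=\gamma_NE\,\frac{v}{1+c\rho},\qquad D=\gamma_NE\,\frac{(T-T_0)^2}{1+c\rho}.$$

Thus (10) implies (21).

Next, $E\bar\theta^2=\|e_0\|^2/\{N(N-2)\}$ and $ES=(N-1)\|e_0\|^2/N+2b$. Since $\nu\ge N-1$, inequality (11) implies (22).

The last assertion of Theorem 1 gives

$$E(V_D/V_N)\ge Ev-C\delta-CE\rho,\qquad E(T-T_0)^2\le(1+C\delta)D+CE\rho .$$

Also $D\le C$, and $E\rho\le2bE\|r\|^{-2}\le4b/\|e_0\|^2$. Now (23) follows from (12) and the Cauchy–Schwarz inequality. $\square$

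Apart from the remainders, the relative variance reduction lies between $D/2$ and $\sqrt D$. In this sense the Dirichlet model reduces the variance exactly when it moves the estimate.

The leading constant $1$ cannot be lowered. Let $e\sim N(0,s^2I)$ be independent of $x$. Given $z$, the variable $\bar\theta$ is centered and independent of $r$, while $\hat\theta-\bar\theta$ and $S$ are functions of $(z,r)$. Averaging over $e$ as well, we get $E\hat\theta^2\ge E\bar\theta^2$ and $E[(T-T_0)T_0]=0$. By (12), the expected variance ratio then tends to one as $\delta\to0$.

The proof also covers any prior on partitions with at most $K$ blocks that does not depend on $x$. In that case $K_0\le K$ replaces Lemma 2, and Theorem 2 holds with $K^2$ in place of $\log^4n$.

## 3.4 The Size of the Improvement

Suppose now that the model has an intercept and $p$ covariates, one of which is $x$, and that $p/n\to\kappa\in(0,1)$. The rows of covariates are independent, with a common nonsingular normal distribution. The error vectors remain deterministic. We assume that their empirical distributions converge in the quadratic Wasserstein distance $d_W$ to a law $F$ of variance $\sigma_F^2>0$.

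Put $s=\kappa\sigma_F^2/(1-\kappa)$. Let $J$ be the Fisher information for location of $F*\phi_s$, and let $\mathcal I=(\sigma_F^2+s)J$. Up to location and scale, $F*\phi_s$ is the limiting distribution of the least squares residuals. By the Cramér–Rao inequality, $\mathcal I\ge1$, with equality only if $F$ is normal.

**Theorem 3** *Under these assumptions,*

$$\limsup_{n\to\infty}E\,\frac{V_D}{V_N}\le1-\frac{1-1/\mathcal I}{1-\kappa},$$

*where the expectation is over all the covariates. In particular, the left side is less than one unless $F$ is normal.*

By equivariance we may assume that $F$ has mean zero, that the true coefficients vanish, and that the $n\times p$ design $X$ has independent standard normal entries. The posterior density of the slope vector $\theta$ is then proportional to $M_1(e-X\theta)$, where $M_1(u)=\int M_0(u-\mu\mathbf 1)\,d\mu$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability exponentially small in $n$. For example, $\|X\|_{\rm op}\le3\sqrt n$ w.o.p. Let $\mathcal T(F,d)$ be the set of $u\in\mathbb R^n$ whose empirical distribution is within distance $d$ of $F$.

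We first construct an estimator that beats least squares. It is a one-step estimator in the sense of Bickel (1975), and its analysis is one step of the calculation for orthogonal message passing (Ma and Ping 2017). Put

$$\bar s=\frac{\kappa}{1-\kappa}\Big(\frac1J-s\Big).$$

**Lemma 4** *For each $\epsilon>0$ there are constants $d_1,\lambda_0>0$, an estimator with $\tilde\theta(X,u+X\theta)=\tilde\theta(X,u)+\theta$, and an event $\mathcal D(X,u)$ unchanged by $u\mapsto u+X\theta$, such that:*

*(i) uniformly over $u\in\mathcal T(F,d_1)$, w.o.p. $\mathcal D$ holds and $\|\tilde\theta\|^2\le\bar s+\epsilon$;*

*(ii) for large $n$ and every $u\in\mathbb R^n$, $\Pr(\mathcal D,\ \|\tilde\theta\|^2>\bar s+\epsilon)\le e^{-\lambda_0n}$.*

**Proof:** Let $P$ project on the columns of $X$, and put $\tilde r=(I-P)u/(1-\kappa)$. Rotation invariance gives

$$(I-P)u=(1-B)u+\sqrt{B(1-B)}\,\|u\|\,\xi .$$

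Here $B\sim\mathrm{Beta}(p/2,(n-p)/2)$, and $\xi$ is an independent uniform unit vector orthogonal to $u$. Take $\xi$ to be the normalized projection of $z\sim N_n(0,I)$ on $u^\perp$. For every $\epsilon'>0$, w.o.p. and uniformly in $u$,

$$\Big\|\tilde r-u-\sqrt{\tfrac{\kappa\|u\|^2}{(1-\kappa)n}}\;z\Big\|\le\epsilon'\|u\|,\qquad \big|(1-\kappa)\|\tilde r\|^2-\|u\|^2\big|\le\epsilon'\|u\|^2. \tag{24}$$

*The estimator.* Let $Y_s\sim F*\phi_s$. By the variational formula for Fisher information (Huber 1981, Section 4.4), there is a compactly supported $C^1$ function $\varphi$ with $E\varphi'(Y_s)=1$ and $E\varphi(Y_s)^2$ as close to $1/J$ as we please. Apply $\varphi$ coordinatewise and set

$$\tilde\theta=(X'X)^{-1}X'w,\qquad w=u-\tilde r+\varphi(\tilde r).$$

Write $\approx$ for agreement within any prescribed tolerance, w.o.p. and uniformly over $\mathcal T(F,d_2)$ for small enough $d_2$. By (24), $w$ is close in mean square to $\varphi(u+\sqrt sz)-\sqrt sz$. Bernstein's inequality and Gaussian integration by parts then give

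$$w'z/n\approx0,\qquad \|w\|^2/n\approx E\varphi(Y_s)^2-s .$$

Write $w=w_1+w_2$, with $w_1$ in the plane spanned by $u$ and $\xi$, and $w_2$ orthogonal to it. Since $w'\xi/\sqrt n\approx0$, the vector $w_1$ is nearly a multiple of $u$. Hence $\|Pw_1\|^2/n\approx\kappa\|w_1\|^2/n$.

Given $Pu$, the vector $w$ is fixed. The column space of $X$ is then the span of $Pu$ plus a uniform $(p-1)$-dimensional subspace orthogonal to the plane. So $\|Pw_2\|^2/n\approx\kappa\|w_2\|^2/n$, and $Pw_1\perp Pw_2$.

Finally, given $P$, the variable $\|\tilde\theta\|^2$ is distributed as $\|Pw\|^2/\chi^2_{n-p+1}$. Thus, for suitable $\varphi$ and $d_2$, we have $\|\tilde\theta\|^2\le\bar s+\epsilon$ w.o.p., uniformly over $\mathcal T(F,d_2)$.

*The event.* Convergence in $d_W$ is equivalent to convergence of the second moment and of the characteristic function at all rationals. So there are $\epsilon''>0$ and finitely many frequencies $\omega$ with this property: any law whose second moment and characteristic function at these frequencies are within $2\epsilon''$ of those of $F$ is within $d_2$ of $F$. Let $\mathcal D$ be the event that the statistics

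$$\hat m_2=\frac{(1-\kappa)\|\tilde r\|^2}{n},\qquad \exp\Big\{\frac{\kappa\hat m_2\omega^2}{2(1-\kappa)}\Big\}\frac1n\sum_je^{i\omega\tilde r_j}$$

are within $\epsilon''$ of the corresponding values for $F$.

If $\|u\|^2/n>2(\sigma_F^2+\epsilon'')$, then $\mathcal D$ fails w.o.p. by (24). For the remaining $u$, (24) and Hoeffding's inequality show that w.o.p. the statistics are within $\epsilon''/2$ of the values for the empirical distribution of $u$. So $\mathcal D$ fails w.o.p. outside $\mathcal T(F,d_2)$, and holds w.o.p. on $\mathcal T(F,d_1)$ for small $d_1\le d_2$. Both statements are uniform in $u$, and they give (i) and (ii). $\square$

We transfer this bound to the posterior by a testing argument in the manner of Schwartz (1965). Scale Lebesgue measure on $\mathbb R^p$ so that the ball $\mathcal B_R$ of radius $R$ has volume $R^p$. Put

$$Z_h(X,u;\mathcal A)=\int_{\mathcal A}h(u-X\theta)\,d\theta .$$

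We omit $\mathcal A$ when it is $\mathbb R^p$. For a univariate density $f$, the symbol $Z_f$ refers to its $n$-fold product. We need four facts.

**(a)** If $h$ is a probability density on $\mathbb R^n$, or $h=M_1$, then $Eh(u-X\theta)\le\|\theta\|^{1-n}$ for $\|\theta\|\ge1$, because $X\theta\sim N(0,\|\theta\|^2I)$. By Markov's inequality, for every $K$ there is an $R$ such that w.o.p.

$$\int_{\|\theta\|>R}\|\theta\|^2h(u-X\theta)\,d\theta\le e^{-Kn}.$$

**(b)** If $f=F_0*\phi_t$ with $F_0$ compactly supported, and $\epsilon'>0$, then

$$M_1(u)\ge C^{-1}e^{-\epsilon'(n+\|u\|^2)}\prod_i f(u_i).$$

To see this, cover the support of $F_0$ by finitely many short disjoint intervals. Restrict the prior so that $\mu$ is near $0$, $\sigma^2$ is near $t$, and the Dirichlet process gives each interval at least a fraction close to one of its $F_0$-mass. This set has positive prior measure, independent of $n$. On it the mixture density at $y$ is at least $e^{-\epsilon'(1+y^2)}f(y)$.

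**(c)** If $h$ is a probability measure on $\mathbb R^n$ convolved with $\phi_t$, then $h=(2\pi t)^{-n/2}\exp\{-\varrho^2/(2t)\}$ for a nonnegative 1-Lipschitz function $\varrho$. Indeed, let $\varepsilon$ be the Gaussian summand. Jensen's inequality gives

$$\|t\nabla\log h(u)\|^2\le E(\|\varepsilon\|^2\mid u)\le2t\log E\big(e^{\|\varepsilon\|^2/(2t)}\mid u\big)=\varrho(u)^2 .$$

This is an inequality used by Jiang and Zhang (2009).

**(d)** If $h$ is a positive probability density and $h_1\ge0$, then

$$\int h(u)\,\frac{Z_{h_1}(X,u)}{Z_h(X,u)}\,du=\int h_1(u)\,du .$$

This follows from Fubini's theorem and the invariance of $Z_h$ under $u\mapsto u+X\theta$.

**Lemma 5** *Given $t,\epsilon_1>0$, there are a positive density $f$ with $d_W(f,F)\le2\sqrt t$, a constant $d_3>0$ and numbers $\Lambda_n$ such that w.o.p.*

$$\log Z_{M_1}(X,e)\ge\Lambda_n-\epsilon_1n,\qquad \log Z_f(X,u)\le\Lambda_n+\epsilon_1n .$$

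*The probability bound for the second inequality is uniform over $u\in\mathcal T(f,d_3)$.*

**Proof:** Let $F_j$ be $F$ conditioned on $[-j,j]$, for large $j$, and let $f=F_j*\phi_t$. By (c), $|\log f(y)|\le C(1+y^2)$ and $|(\log f)'(y)|\le C(1+|y|)$, with $C$ independent of $j$.

If $\|X\|_{\rm op}\le3\sqrt n$ and $u\in\mathcal T(f,1)$, it follows that $Z_f(X,u;\mathcal B_1)\ge e^{-Cn}$. By (a), there is an $R'$ independent of $j$ such that $Z_f(X,u)\le2Z_f(X,u;\mathcal B_{R'})$ w.o.p.

On the same set of $(X,u)$, the function $\log Z_f(X,u;\mathcal B_{R'})$ is $C\sqrt n$-Lipschitz in $u$ and in the Frobenius norm of $X$. Its law is unchanged when $u$ is permuted. Any two vectors in $\mathcal T(f,d_3)$ are within $2d_3\sqrt n$ of each other after a permutation.

Gaussian concentration, applied to a Lipschitz extension, therefore gives numbers $\Lambda_n$ such that w.o.p.

$$|\log Z_f(X,u;\mathcal B_{R'})-\Lambda_n|\le\epsilon_1n/2,$$

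uniformly over $\mathcal T(f,d_3)$, with $d_3$ independent of $j$. This proves the second inequality.

Choose $j$ with $d_W(F_j,F)<\min(d_3/2,\sqrt t)$. For an independent $z\sim N_n(0,I)$, the vector $e+\sqrt tz$ lies in $\mathcal T(f,d_3)$ with probability tending to one. By Fubini's theorem and Markov's inequality, w.o.p. in $X$,

$$Z_{f*\phi_t}(X,e;\mathcal B_{R'})=E_zZ_f(X,e+\sqrt tz;\mathcal B_{R'})\ge\tfrac12e^{\Lambda_n-\epsilon_1n/2}.$$

Now apply (b) to $f*\phi_t$, noting that $\|e-X\theta\|^2\le Cn$ on $\mathcal B_{R'}$. $\square$

**Proof of Theorem 3:** *Choice of constants.* Fix $\epsilon\in(0,1)$ and apply Lemma 4. Put $\epsilon_1=\min(\lambda_0,1)/10$. Choose $\gamma\in(0,1)$ with $1/\gamma\le\min(e^{\epsilon_1},1+\epsilon)$. Write

$$X=\gamma X_1+\sqrt{1-\gamma^2}\,X_2,$$

with independent standard Gaussian matrices $X_1$ and $X_2$. By (b), $Z_{M_1}(X,e)\ge e^{-(K-1)n}$ w.o.p. for some $K$. Take $R>1$ from (a) for this $K$.

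The function $h(u)=M_1(u)1\{|\bar u|\le n\}/(2n)$, where $\bar u$ is the mean of the coordinates, is a probability density. W.o.p., $M_1(e-X\theta)=2nh(e-X\theta)$ throughout $\mathcal B_R$.

Cover $[(1-\gamma^2)\epsilon^2,R^2]$ by a geometric grid of $O(n)$ variances with ratio $1+1/n$. Let $\bar h$ be the average of the corresponding Gaussian convolutions of $h$. In dimension $n$ we have $\phi_{t_1}\le2\phi_{t_2}$ for $t_1\le t_2\le(1+1/n)t_1$. Hence

$$E_{X_2}h(e-X\theta)\le Cn\,\bar h(e-\gamma X_1\theta)\qquad\text{for }\epsilon\le\|\theta\|\le R. \tag{25}$$

The density $\bar h$ is a convolution with $\phi_{(1-\gamma^2)\epsilon^2}$. By (c), we can choose $t>0$, with $3\sqrt t\le d_1$, so that

$$\bar h(u)\le e^{\epsilon_1n}\,\bar h(u')+e^{-Kn}R^{-p}\qquad\text{whenever }\|u-u'\|\le3\sqrt{tn}. \tag{26}$$

Take $f$, $d_3$ and $\Lambda_n$ from Lemma 5.

*A reference sample.* Draw $\tilde e$ with independent coordinates from $f$, independently of $X_1$ and $X_2$. Put $\tilde\theta=\tilde\theta(X_1,\tilde e)$ and $\mathcal A=\{\theta:\|\theta-\tilde\theta\|^2>\bar s+\epsilon\}$. Apply (d) to the product density of $\tilde e$, with $h_1$ equal to $\bar h$ times the indicator of the event in Lemma 4(ii). This gives

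$$E\Big[1_{\mathcal D(X_1,\tilde e)}\frac{Z_{\bar h}(X_1,\tilde e;\mathcal A)}{Z_f(X_1,\tilde e)}\Big]\le e^{-\lambda_0n}.$$

Condition on $\tilde e\in\mathcal T(f,\min(d_3,\sqrt t/2))$, an event whose probability tends to one. Lemma 4(i), Lemma 5 and Markov's inequality show that w.o.p.

$$\|\tilde\theta\|^2\le\bar s+\epsilon,\qquad Z_{\bar h}(X_1,\tilde e;\mathcal A)\le e^{\Lambda_n+2\epsilon_1n-\lambda_0n}. \tag{27}$$

Reorder $e$ to match the ranks of $\tilde e$, so that $\|e-\tilde e\|\le3\sqrt{tn}$ for large $n$. This does not change the law of the posterior, because $M_1$ is symmetric and the permutation is independent of $X$.

*The posterior.* Let $\mathcal A'=\{\theta:\epsilon\le\|\theta\|\le R,\ \gamma\theta\in\mathcal A\}$. Integrate (25) over $\mathcal A'$, and use (26), (27) and $\gamma^{-p}\le e^{\epsilon_1n}$. Then apply Markov's inequality in $X_2$ and the two lower bounds on $Z_{M_1}(X,e)$. W.o.p., the posterior probability of $\mathcal A'$ is at most

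$$Cn^2e^{\epsilon_1n}\big(e^{5\epsilon_1n-\lambda_0n}+e^{-n}\big)\to0 .$$

By the choice of $R$, the complement of $\mathcal B_R$ contributes negligibly to the posterior second moment. Every remaining $\theta$ is within $(1+\epsilon)\sqrt{\bar s+\epsilon}+\epsilon$ of $\tilde\theta/\gamma$. Since $\epsilon$ is arbitrary, the trace of the posterior covariance is w.o.p. below any fixed number greater than $\bar s$.

This event is invariant under rotations of the covariates. On it, $pV_D$ therefore has the same expectation as the trace. By (4), $pV_N$ is w.o.p. within any fixed tolerance of $s$.

It remains to handle the exceptional events. In the notation of Section 3.1, $I\preceq B_A\preceq(1+cn)I$, so

$$\|z\|^2V\le\langle\|u\|^2\rangle\le(1+cn)\langle u'B_A^{-1}u\rangle\le2(1+cn)S .$$

The last step uses the Student posterior given $A$. Thus $V_D/V_N\le Cn^2$ always, and events of exponentially small probability contribute nothing in the limit. We conclude that

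$$\limsup E(V_D/V_N)\le\frac{\bar s}{s}=\frac{1/\mathcal I-\kappa}{1-\kappa}.\qquad\square$$

# 4 Discussion

A richer model has more to estimate, so one might expect it to inflate the variance substantially for some error vectors. Theorem 2 shows that for the conjugate Dirichlet model this does not happen, on average over a Gaussian covariate. If $q/n$ stays away from one, the worst relative loss is $O(\log^4n/n)$. Theorem 3 shows that with proportionally many Gaussian covariates, any nonnormal limiting error distribution of finite variance produces a gain by a constant factor.

The averaging cannot be dropped, and the results do not apply to the intercept, as Section 2.2 shows. We have not proved that the shorter intervals have their nominal coverage, and we do not claim that the bound in Theorem 3 is attained. It would be useful to know whether Theorem 2 remains true for a randomized binary treatment, where the exact integration by parts (13) is not available.
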